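\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Randomized Kaczmarz algorithms with bounded inertia for solving coherent linear systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inertial randomized Kaczmarz algorithms of He, Wang and Dong \cite{HWD} keep their speed when the rows become nearly parallel, but their inertial parameters are unbounded. We ask what can be achieved with parameters in a fixed interval. Let $\sigma$ be the sine of the largest angle between two of the hyperplanes, and consider systems of at least three equations on which the estimate of \cite{HWD} guarantees a given accuracy in $O(1)$ steps. Alternated inertia with any fixed bound, and multi-step inertia in $[0,1]$, need order $\sigma^{-2}$ steps, as if there were no inertia. For multi-step inertia in $[-1,1]$ the optimal number of steps has order $\sigma^{-1}$. We find it up to an additive constant and attain it by a sign rule which needs no tuning. For $[-B,B]$ with any $B>1$ the optimal order is $\log(1/\sigma)$. Moreover, for every coherent matrix, an explicit row-action algorithm with parameters in $[-B,B]$ retains the rate of \cite{HWD} up to a factor depending only on $B$.
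\end{abstract}

\noindent{\bf Keywords:} Coherent linear system, randomized Kaczmarz algorithm, inertial parameter, relaxation, lower complexity bound.

\section{Introduction}

This paper concerns a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb{R}^{I\times J},
\end{equation}
whose rows $a_1^\top,\dots,a_I^\top$ have unit norm. We write $P_i$ for the projection onto $H_i=\{x\,|\,\langle a_i,x\rangle=b_i\}$, $x^\dag$ for the minimum norm solution, and $\lambda_{\min}$ for the least nonzero eigenvalue of $A^\top A$. Initial points are taken in $\mathcal R={\rm span}\{a_1,\dots,a_I\}$. The coherence of $A$ is measured by
$$
\delta=\min_{i\ne j}|\langle a_i,a_j\rangle|,\qquad \sigma=\sqrt{1-\delta^2}.
$$
The Kaczmarz algorithm \cite{K} and its randomized version \cite{SV} project onto one hyperplane at a time. In any order of the rows, they need at least of order $\sigma^{-2}$ steps to halve the error from a point of a hyperplane.

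The two-subspace method of Needell and Ward \cite{NW} was designed to remove this defect. He, Wang and Dong \cite{HWD} observed that it has the alternated inertial form
\begin{equation}\label{alt}
y^k=P_{j_k}x^{k-1},\qquad x^k=P_{i_k}\big(y^k+\beta_k(y^k-x^{k-1})\big).
\end{equation}
They also proposed the multi-step inertial randomized Kaczmarz algorithm (MIRK), which has the form
\begin{equation}\label{multi}
w^0=x^0,\qquad x^{k}=P_{i_{k-1}}w^{k-1},\qquad w^k=x^k+\gamma_k(x^k-w^{k-1}),\qquad k\ge1.
\end{equation}
Here $i_0$ is uniform, and $i_k$ is uniform among the indices other than $i_{k-1}$. Their estimate implies the following.

\begin{theorem}{\rm\cite{HWD}}\label{thm:HWD}
The iterates of MIRK satisfy
$$
\E\|x^{k}-x^\dag\|^2\le(1-\Lambda)^{k-1}\|x^0-x^\dag\|^2,\qquad\text{where }\ \Lambda=\frac{\lambda_{\min}}{(I-1)\sigma^2}.
$$
\end{theorem}

The constant $\Lambda$ need not deteriorate as $\sigma\to0$. For example, if $\langle a_i,a_j\rangle=\delta$ for all $i\neq j$, then $\lambda_{\min}=1-\delta$ and $\Lambda\ge 1/(2(I-1))$.

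However, the inertial parameter of MIRK is
$$
\gamma_k=-\frac{\mu_kr_k}{(1-\mu_k^2)c_k},
$$
where
\begin{equation}\label{rc}
\mu_k=\langle a_{i_{k-1}},a_{i_k}\rangle,\quad r_k=\langle a_{i_k},x^k\rangle-b_{i_k},\quad c_k=\langle a_{i_{k-1}},w^{k-1}\rangle-b_{i_{k-1}}.
\end{equation}
It can have either sign and any size, and it is undefined when $c_k=0$. The same holds for the parameter $\beta_k$ of the two-subspace method. In contrast, the methods of Polyak \cite{P} and Nesterov \cite{N}, which motivate \cite{HWD}, use parameters in $[0,1]$. This raises the question: \emph{how large must the inertial parameter be in order to overcome coherence?}

A {\bf rule} for \eqref{multi} chooses $\gamma_k$ as a function of $A,b,x^0,i_0,\dots,i_k$. In particular, it may use $x^\dag$. For an interval $\Gamma$ and $0<\varepsilon<1$, put
$$
T_\varepsilon=\min\{k\ge1\,|\,\|x^k-x^\dag\|\le\varepsilon\|x^0-x^\dag\|\},\qquad
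\mathcal T(\Gamma)=\inf\,\sup_{x^0\in\mathcal R}\E\,T_\varepsilon,
$$
where the infimum is over all rules with values in $\Gamma$. We also introduce the {\bf mean angle} of the system,
\begin{equation}\label{theta}
\vartheta=\min\Big\{\frac1{I(I-1)}\sum_{i\ne j}\angle(v_i,v_j)\ \Big|\ v_i\in\mathcal R,\ v_i\perp a_i,\ \|v_i\|=1\Big\}.
\end{equation}
For $I=2$ it is the angle between $H_1$ and $H_2$. Our answer is as follows.

\begin{theorem}\label{thm:main}
Fix $\Lambda_0>0$ and $0<\varepsilon\le1/4$. For systems with $I\ge3$ and $\Lambda\ge\Lambda_0$, the following statements hold as $\sigma\to0$, with constants depending only on $\Lambda_0$, $\varepsilon$ and $B$.
\begin{enumerate}
\item[\rm(i)] If $0\le B<1$, then $\mathcal T([-B,1])\asymp\sigma^{-2}$.
\item[\rm(ii)] $\mathcal T([-1,1])=\dfrac{\arccos\varepsilon}{\vartheta}+O(1)$, and $\vartheta\asymp\sigma$.
\item[\rm(iii)] If $B>1$, then $\mathcal T([-B,B])\asymp\log(1/\sigma)$.
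\end{enumerate}
For every fixed $B$, the alternated scheme \eqref{alt} with $|\beta_k|\le B$ needs at least of order $\sigma^{-2}$ iterations in the worst case.
\end{theorem}

Thus the two kinds of inertia, whose estimates in \cite{HWD} are of the same order, separate completely once the parameters are bounded. Each part follows from non-asymptotic estimates which do not assume $\Lambda\ge\Lambda_0$. In particular, for every $B>1$ and every coherent matrix we obtain the mean square convergence factor $1-c(B)\Lambda$ with $|\gamma_k|\le B$.

We know of no earlier study of this question. Su, Han, Zeng and Xie \cite{SHZX} gave a greedy version of MIRK and showed that a step of MIRK is the projection onto $H_{i_{k-1}}\cap H_{i_k}$, as in the oblique projection method \cite{LWBX}. Ke and Luo \cite{KL} obtained uniform rates for nearly singular systems by adding a correction on an approximate kernel. None of these works restricts the inertia. Heavy ball momentum is known to accelerate the expected iterates of the randomized Kaczmarz algorithm \cite{LR}, and the algorithm of Liu and Wright \cite{LW} has a mean square factor of about $1-\sqrt{\lambda_{\min}}/I$. Both extrapolate along a combination of all earlier rows, whereas the inertial term in \eqref{multi} is a multiple of one row.

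The closest results concern relaxation, because \eqref{multi} gives
$$
w^k=w^{k-1}+(1+\gamma_k)(P_{i_{k-1}}w^{k-1}-w^{k-1}).
$$
This is a relaxed Kaczmarz step whose length is chosen after the next row has been seen. For two subspaces visited alternately, constant over-relaxation gives a square root acceleration. This goes back to Young \cite{Y}; see F\"alt and Giselsson \cite{FG} and Peng and Yin \cite{PY}. By part (i), over-relaxation loses this effect with three or more random rows. Part (ii) restores it by switching between reflecting and not moving. The lower bound in (ii) is modelled on the angle argument for the optimality of Grover's search \cite{G,Z}. That steps beyond the stability limit can help, as in (iii), is known for gradient descent \cite{AP}.

Section 2 collects notation and tools. Sections 3 and 4 give the lower bounds for alternated and multi-step inertia. Section 5 analyzes the sign rule. Section 6 treats $B>1$ and completes the proof of Theorem \ref{thm:main}.

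\section{Preliminaries}

We work under two assumptions.
\begin{enumerate}
\item[(H1)] The system \eqref{sys} is consistent, $I\ge2$, and $\|a_i\|=1$ for all $i$.
\item[(H2)] No two rows are parallel, and $\delta>0$.
\end{enumerate}
In all proofs we translate so that $x^\dag=0$ and $b=0$. Each $P_i$ is then linear, and all iterates stay in $\mathcal R$. Besides \eqref{rc}, we use the following notation.
\begin{itemize}
\item $e_k=\|x^k-x^\dag\|$, $s_k=|c_k|$ and $t_k=-\gamma_kc_k$.
\item $\E_k$ is the expectation given $i_0,\dots,i_{k-1}$. These indices determine $x^k$ and $c_k$.
\item $\phi=\arcsin\sigma$. Note that $\phi\le2\sigma$ and $1-\delta\le\sigma^2$.
\item $\psi_i(w)=\arcsin(|\langle a_i,w\rangle|/\|w\|)$ is the angle between $w\neq0$ and $a_i^\perp$.
\item $\sgn t=1$ for $t\ge0$, and $\sgn t=-1$ for $t<0$.
\item $m=\min\big\{\|Az\|_1/(I-1)\ \big|\ z\in\mathcal R,\ \|z\|=1,\ z\perp a_i\text{ for some }i\big\}$.
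\end{itemize}

\begin{lemma}\label{lem:geo}
Let $b=0$. For all $i,j$, all $z\perp a_i$ and all $w\ne0$,
$$
\|P_ja_i\|\le\sigma,\quad |\langle a_j,z\rangle|\le\sigma\|z\|,\quad \|P_jz\|\ge\delta\|z\|,\quad |\psi_i(w)-\psi_j(w)|\le\phi .
$$
\end{lemma}
\begin{proof}
The first inequality is the definition of $\sigma$. The second follows from $\langle a_j,z\rangle=\langle P_ia_j,z\rangle$, and it implies the third. The last is the triangle inequality for the angles between the lines spanned by $w$, $a_i$ and $a_j$.
\end{proof}

\begin{lemma}\label{lem:const}
If $z\in\mathcal R$ and $z\perp a_i$, then
\begin{equation}\label{ms}
\frac1{I-1}\sum_{j\ne i}\langle a_j,z\rangle^2\ge\Lambda\sigma^2\|z\|^2.
\end{equation}
Moreover, $\Lambda\sigma\le m\le\sigma$ and $m\le\vartheta\le\pi m$. In particular, $\Lambda\le1$.
\end{lemma}
\begin{proof}
The sum in \eqref{ms} equals $\|Az\|^2\ge\lambda_{\min}\|z\|^2$. Since $|\langle a_j,z\rangle|\le\sigma\|z\|$, we get $\Lambda\sigma\le m\le\sigma$.

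For vectors $v_i$ as in \eqref{theta}, we have $|\langle a_j,v_i\rangle|\le\|v_i-v_j\|\le\angle(v_i,v_j)$. Averaging gives $m\le\vartheta$. Conversely, let $z$ attain $m$ and set $v_j=P_jz/\|P_jz\|$. Then $\angle(z,v_j)\le\frac\pi2|\langle a_j,z\rangle|$, and the triangle inequality gives $\vartheta\le\frac2I\sum_j\angle(z,v_j)\le\pi m$.
\end{proof}

\begin{lemma}\label{lem:rec}
For $k\ge1$ the scheme \eqref{multi} satisfies
\begin{equation}\label{rec}
w^k=x^k+t_ka_{i_{k-1}},\qquad c_{k+1}=r_k+\mu_kt_k,\qquad e_{k+1}\le e_k+\sigma|t_k|,
\end{equation}
\begin{equation}\label{energy}
\|w^k-x^\dag\|^2=e_{k+1}^2+s_{k+1}^2=e_k^2+t_k^2=\|w^{k-1}-x^\dag\|^2-(1-\gamma_k^2)s_k^2.
\end{equation}
If $\mu_kr_kt_k\ge0$, then
\begin{equation}\label{align}
s_{k+1}\ge|r_k|+\delta|t_k|.
\end{equation}
\end{lemma}
\begin{proof}
We have $w^{k-1}=x^k+c_ka_{i_{k-1}}$ with $x^k\perp a_{i_{k-1}}$. This gives all the identities, and \eqref{align} follows from the formula for $c_{k+1}$. Finally, $x^{k+1}=P_{i_k}x^k+t_kP_{i_k}a_{i_{k-1}}$, so Lemma \ref{lem:geo} gives the bound for $e_{k+1}$.
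\end{proof}

Hence choosing $|\gamma_k|\le B$ is the same as choosing $|t_k|\le Bs_k$. We describe our algorithms in terms of $t_k$.

\section{Alternated inertia with bounded parameters}

Under a bound $B$, alternated inertia improves on plain projections by a factor of order at most $1+B$.

\begin{theorem}\label{thm:alt}
Let $x^0$ lie on one of the hyperplanes, and let $(1+B)\sigma^2\le1$. For any indices and any $|\beta_k|\le B$, the iterates of \eqref{alt} satisfy
$$
\|x^k-x^\dag\|\ge\big(1-(1+B)\sigma^2\big)^k\|x^0-x^\dag\|.
$$
\end{theorem}
\begin{proof}
The point $x^{k-1}$ lies on a hyperplane, and
$$
x^k=P_{i_k}P_{j_k}x^{k-1}-\beta_k\langle a_{j_k},x^{k-1}\rangle P_{i_k}a_{j_k}.
$$
Lemma \ref{lem:geo} gives $\|x^k\|\ge(\delta^2-B\sigma^2)\|x^{k-1}\|$.
\end{proof}

\begin{remark}
Equality holds for $I=2$, $x^0\in H_2$, $(j_k,i_k)=(1,2)$ and $\beta_k=B$. In \eqref{alt} the inertial term is rebuilt in each iteration from one residual. In \eqref{multi} it passes from step to step through $c_{k+1}=r_k+\mu_kt_k$, and so it can accumulate.
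\end{remark}

\section{Lower bounds for multi-step inertia}

We first show that, along every sample path, no system converges faster than two lines at angle $\phi$ under constant over-relaxation.

\begin{theorem}\label{thm:path}
Let $x^0$ lie on one of the hyperplanes. For any indices and any $|\gamma_k|\le B$, the following statements hold.
\begin{enumerate}
\item[\rm(i)] If $B\le\frac{1-\sigma}{1+\sigma}$, then $e_k\ge z_1^ke_0$, where $z_1$ is the larger root of $z^2-\delta(1+B)z+B$. Moreover, $z_1\ge1-4\sigma^2/(1-B)$.
\item[\rm(ii)] If $B>1$, then $e_k\ge\big(1-\sigma^2B^{k+1}/(B-1)^2\big)e_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $e_0=1$ and $x^0\in H_{i_{-1}}$, and put $s_0=t_0=0$. Define
$$
\bar e_0=1,\quad\bar s_0=0,\qquad \bar e_{k+1}=\delta\bar e_k-B\sigma\bar s_k,\qquad\bar s_{k+1}=\sigma\bar e_k+B\delta\bar s_k .
$$
We claim that $e_k\ge\bar e_k$ and $s_k/e_k\le\bar s_k/\bar e_k$ as long as $\bar e_1,\dots,\bar e_k>0$. Suppose this holds for $k$, and let $\bar e_{k+1}>0$. Then
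$$
\psi:=\psi_{i_{k-1}}(w^k)=\arctan(|t_k|/e_k)\le\arctan(B\bar s_k/\bar e_k)=:\bar\psi .
$$
Since $\bar e_{k+1}=\bar e_k\cos(\bar\psi+\phi)/\cos\bar\psi$, we have $\bar\psi+\phi<\pi/2$. Lemma \ref{lem:geo} gives $\psi_{i_k}(w^k)\le\psi+\phi$. Therefore
$$
e_{k+1}\ge e_k\frac{\cos(\psi+\phi)}{\cos\psi}=e_k(\delta-\sigma\tan\psi)\ge\bar e_{k+1},\qquad
\frac{s_{k+1}}{e_{k+1}}\le\tan(\bar\psi+\phi)=\frac{\bar s_{k+1}}{\bar e_{k+1}},
$$
which proves the claim.

(i) The quadratic is the characteristic polynomial of the recursion. Its discriminant is $(1-B)^2-\sigma^2(1+B)^2\ge0$, so it has roots $z_1\ge z_2\ge0$. Its value at $\delta$ is $B\sigma^2\ge0$, and $\delta\ge(z_1+z_2)/2$. Hence $\delta\ge z_1$, and $\bar e_{k+1}-z_1\bar e_k=z_2^k(\delta-z_1)\ge0$. The bound for $z_1$ follows from $(1-z_1)(1-z_2)=(1-\delta)(1+B)$ and $z_2\le(1+B)/2$.

(ii) While the $\bar e_k$ are positive, they are at most $1$, and $0\le\bar s_k\le\sigma(B^k-1)/(B-1)$. Thus $\bar e_k-\bar e_{k+1}\le\sigma^2+B\sigma\bar s_k\le\sigma^2B^{k+1}/(B-1)$. Summing gives the estimate whenever its right side is positive, and otherwise it is trivial.
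\end{proof}

The threshold in (i) corresponds to Young's optimal relaxation factor $2/(1+\sigma)$. We next show that with three or more random rows, even the value $\gamma_k=1$ does not help unless values near $-1$ are also allowed.

\begin{theorem}\label{thm:onesided}
Let $I\ge3$ and $0\le B<1$, and let $x^0-x^\dag$ be an eigenvector of $A^\top A$ for $\lambda_{\min}$. Every rule with values in $[-B,1]$ satisfies
$$
\E\,e_K\ge\frac{e_0}2\qquad\text{for all }\ 1\le K\le\frac{1-B}{125(1+B)}\cdot\frac I{\lambda_{\min}}.
$$
\end{theorem}
\begin{proof}
Let $v=x^0$ have norm one. Put $\ell=\lambda_{\min}/I$, $C=\frac{1+B}{1-B}$ and $g_k=\langle a_{i_k},v\rangle$. Each $i_k$ is uniform, so $\E g_k^2=\ell$. Write a step as a reflection followed by a correction:
$$
w^k=\tilde w^k+u_ka_{i_{k-1}},\qquad\tilde w^k=w^{k-1}-2c_ka_{i_{k-1}},\qquad u_k=(1-\gamma_k)c_k .
$$
Since $u_k^2\le C(1-\gamma_k^2)s_k^2$, identity \eqref{energy} gives $\sum_ku_k^2\le C$. By the Cauchy--Schwarz inequality, both $\E\sum_{k=1}^K|u_kg_k|$ and $\E\sum_{k=1}^K|u_kg_{k-1}|$ are at most $Q:=\sqrt{CK\ell}$.

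The vector $\tilde w^k$ is determined by $i_0,\dots,i_{k-1}$. It has norm at most one, and $\langle a_{i_{k-1}},\tilde w^k\rangle=-c_k$. Also,
$$
\E_k[g_ka_{i_k}]=\frac{\lambda_{\min}v-g_{k-1}a_{i_{k-1}}}{I-1}.
$$
As $c_{k+1}=\langle a_{i_k},\tilde w^k\rangle+\mu_ku_k$, it follows that
$$
\E[g_kc_{k+1}]\le\frac{\lambda_{\min}+\E[g_{k-1}c_k]}{I-1}+\E|u_kg_k|,\qquad \E[g_0c_1]=\ell .
$$
Let $Z_n=\sum_{k=1}^n\E[g_{k-1}c_k]$ and $Z=\max_{0\le n\le K}Z_n$. Summation gives $Z\le(K\lambda_{\min}+Z)/(I-1)+Q$. Since $I\ge3$, we obtain $Z\le3K\ell+2Q$. Finally,
$$
\E\,e_K\ge\E\langle v,x^K\rangle=1-Z_{K-1}-Z_K+\E\sum_{k=1}^{K-1}u_kg_{k-1}\ge1-6K\ell-5Q .
$$
The right side is at least $1/2$ when $CK\ell\le1/125$.
\end{proof}

For the full interval $[-1,1]$, the obstruction is the mean angle.

\begin{theorem}\label{thm:speed}
There is $x^0\in\mathcal R$ such that every rule with values in $[-1,1]$ satisfies
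$$
\E\,T_\varepsilon\ge\frac{\arccos\varepsilon}{\vartheta}-1,\qquad0<\varepsilon<1.
$$
\end{theorem}
\begin{proof}
Let $v_1,\dots,v_I$ attain \eqref{theta}, and put $D_i=\frac1{I-1}\sum_j\angle(v_i,v_j)$. The $D_i$ have mean $\vartheta$. Choose $l$ with $D_l\le\vartheta$, take $x^0=v_l$, and set
$$
S_k=\angle(v_l,v_{i_0})+\sum_{n=1}^{k-1}\angle(v_{i_{n-1}},v_{i_n}).
$$
If $\|w\|\le1$, then $\arccos\langle w,v_j\rangle\le\arccos\langle w,v_i\rangle+\angle(v_i,v_j)$. To see this, extend $w$ to a unit vector by one more coordinate and use the triangle inequality on the sphere. By \eqref{energy}, all $w^k$ have norm at most one. Moreover, $w^{k-1}$, $x^k$ and $w^k$ have the same inner product with $v_{i_{k-1}}$. Induction now gives $\arccos\langle x^k,v_{i_{k-1}}\rangle\le S_k$. Hence $e_k\le\varepsilon$ implies $S_k\ge\arccos\varepsilon$.

We have $\E_k[S_{k+1}-S_k]=D_{i_{k-1}}$ and $\E_kD_{i_k}=(I\vartheta-D_{i_{k-1}})/(I-1)$. Thus
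$$
M_k=S_k+\tfrac{I-1}ID_{i_{k-1}}-k\vartheta
$$
is a martingale with bounded increments, and $\E M_1=\frac{I-1}I(D_l+\vartheta)-\vartheta\le\vartheta$. If $\E T_\varepsilon<\infty$, optional stopping gives $\arccos\varepsilon-\vartheta\,\E T_\varepsilon\le\vartheta$.
\end{proof}

\section{Sign-switching inertial randomized Kaczmarz algorithm}

The following algorithm keeps the sign of the parameter of MIRK and replaces its modulus by a number $\theta_k\in[0,1]$.

\begin{algorithm}[H]
\caption{Sign-switching inertial randomized Kaczmarz algorithm}\label{alg:sign}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $b$ and $x^0\in\mathcal R$.
\STATE \textbf{Step 0:} Draw $i_0$. Set $c_1=\langle a_{i_0},x^0\rangle-b_{i_0}$, $x^1=x^0-c_1a_{i_0}$ and $k=1$.
\STATE \textbf{Step 1:} Draw $i_k\ne i_{k-1}$ and compute $\mu_k$, $r_k$ from \eqref{rc}.
\STATE \textbf{Step 2:} Set $t_k=\theta_k|c_k|\sgn(\mu_kr_k)$.
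\STATE \textbf{Step 3:} Set $c_{k+1}=r_k+\mu_kt_k$ and $x^{k+1}=x^k+t_ka_{i_{k-1}}-c_{k+1}a_{i_k}$. Increase $k$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{remark}
A step costs the same as a step of MIRK. By \eqref{align}, successive residuals add up in $s_k$ without cancellation. When $\theta_k=1$, the sum $e_k^2+s_k^2$ is constant, so the error falls as $s_k$ grows.
\end{remark}

\begin{theorem}\label{thm:const}
Let $\theta_k=\theta\in[0,1)$. Then Algorithm \ref{alg:sign} satisfies
$$
\E\|x^k-x^\dag\|^2\le2\left(1-\frac{(1-\theta^2)m^2}{(m+1-\delta\theta^2)^2}\right)^{k-1}\|x^0-x^\dag\|^2 .
$$
If $m\le\delta$ and $\theta=\sqrt{\delta-m}$, the factor is at most $1-\frac{m^2}{4(m+1-\delta)}$.
\end{theorem}
\begin{proof}
We add a mixed term to the energy, as in hypocoercivity arguments \cite{V}. Put
$$
\alpha=1-\theta^2,\quad p=m+1-\delta\theta^2,\quad\zeta=\frac{2\alpha m}{p^2},\quad N_k=\|w^{k-1}\|,\quad V_k=N_k^2-\zeta N_ks_k .
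$$
Since $p\ge m+\alpha$, we have $\zeta\le1/2$, and so $N_k^2/2\le V_k\le N_k^2$.

By \eqref{energy}, $N_{k+1}^2=N_k^2-\alpha s_k^2$. This number does not depend on $i_k$, and $N_{k+1}\ge\max\{e_k,\theta N_k\}$. By \eqref{align}, $\E_ks_{k+1}\ge me_k+\delta\theta s_k$. Using $e_k^2\ge N_k^2-N_ks_k$, we get
$$
\E_k[N_{k+1}s_{k+1}]\ge me_k^2+\delta\theta^2N_ks_k\ge mN_k^2+(1-p)N_ks_k .
$$
Consequently,
$$
\E_kV_{k+1}\le V_k-\alpha s_k^2+\zeta pN_ks_k-\zeta mN_k^2\le V_k-\Big(\zeta m-\frac{\zeta^2p^2}{4\alpha}\Big)N_k^2\le\Big(1-\frac{\alpha m^2}{p^2}\Big)V_k .
$$
The estimate follows from $e_k^2\le2V_k$ and $V_1\le e_0^2$. For $\theta^2=\delta-m$ we have $\alpha=m+1-\delta$ and $p=(1+\delta)\alpha\le2\alpha$.
\end{proof}

\begin{remark}
If $1-\delta\le m\le\delta$, the last factor is at most $1-m/8$. Since $\|Az\|_1\ge\|Az\|$, we have $m\ge\sqrt{\lambda_{\min}}/(I-1)$. On such systems, relaxation factors inside $(0,2)$ therefore give at least the accelerated rate of \cite{LW}, up to an absolute constant.
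\end{remark}

To match Theorem \ref{thm:speed}, we must replace $m$ by $\vartheta$. For $b=0$ define the seminorms
$$
f_j(z)=\frac1{I-1}\sum_{l\ne j}|\langle a_l,P_jz\rangle| .
$$
They satisfy $f_j(z)=f_j(P_jz)\le\sigma\|P_jz\|$. In particular, $f_j(a_i)\le\sigma^2$.

\begin{lemma}\label{lem:mean}
Let $\sigma\le1/4$, and let $z\in\mathcal R$ be a unit vector orthogonal to some row. Then $\frac1I\sum_jf_j(z)\ge\vartheta-2\sigma^2$.
\end{lemma}
\begin{proof}
Put $v_j=P_jz/\|P_jz\|$, where $\|P_jz\|\ge\delta$. For $l\ne j$, let $g=|\langle a_l,v_j\rangle|\le\sigma$. Then
$$
\angle(v_j,P_lv_j)=\arcsin g\le g+\sigma^3\le|\langle a_l,P_jz\rangle|+2\sigma^3 .
$$
The vector $P_lv_j$ is a positive multiple of $P_lz-\langle a_j,z\rangle P_la_j$, which lies within $\sigma^2$ of $P_lz$. Hence $\angle(P_lv_j,v_l)\le\arcsin(\sigma^2/\delta)\le\frac32\sigma^2$. Together these give $\angle(v_j,v_l)\le|\langle a_l,P_jz\rangle|+2\sigma^2$. Now average over $j\ne l$.
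\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\theta_k=1$ for all $k$, $\sigma\le1/4$ and $5\sigma^2/\vartheta<\varepsilon<1$. For every $x^0\in\mathcal R$, Algorithm \ref{alg:sign} satisfies
$$
\E\,T_\varepsilon\le1+\frac{\arccos\varepsilon+3\sigma}{\vartheta-5\sigma^2/\varepsilon}.
$$
\end{theorem}
\begin{proof}
Let $e_0=1$. Then $e_k^2+s_k^2=1$ for $k\ge1$. Put
$$
\chi_k=\arcsin e_k=\arccos s_k,\qquad F_k=f_{i_{k-1}}(x^k)/e_k\in[0,\sigma],
$$
with $F_k=0$ if $e_k=0$. Suppose $1\le k<T_\varepsilon$. The concavity of $\arccos$ on $[0,1]$ and \eqref{align} give
\begin{equation}\label{chi}
\chi_{k+1}\le\chi_k-\frac{s_{k+1}-s_k}{e_k}\le\chi_k-\frac{|r_k|-\sigma^2s_k}{e_k}.
\end{equation}
Hence $\E_k\chi_{k+1}\le\chi_k-F_k+\sigma^2/e_k$.

By \eqref{rec} and $|t_k|\le1$, we have $F_{k+1}e_{k+1}=f_{i_k}(w^k)\ge f_{i_k}(x^k)-\sigma^2$ and $e_{k+1}\le e_k+\sigma$. Thus $F_{k+1}e_k\ge f_{i_k}(x^k)-2\sigma^2$. Lemma \ref{lem:mean} now yields
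$$
\frac{F_k+(I-1)\E_kF_{k+1}}I\ge\frac1I\sum_jf_j(x^k/e_k)-\frac{2\sigma^2}{e_k}\ge\vartheta-\frac{4\sigma^2}{e_k}.
$$
For $\Phi_k=\chi_k-\frac{I-1}IF_k$, the two estimates combine to
$$
\E_k\Phi_{k+1}\le\Phi_k-(\vartheta-5\sigma^2/\varepsilon).
$$
We have $\Phi_1\le\pi/2$. Also $\chi_k=\frac\pi2-\psi_{i_{k-1}}(w^k)$ and $\chi_{k+1}=\frac\pi2-\psi_{i_k}(w^k)$, so $\chi_{k+1}\ge\chi_k-2\sigma$. On the event $T_\varepsilon>1$ it follows that $\Phi_k\ge\arcsin\varepsilon-3\sigma$ for all $k\le T_\varepsilon$. Sum the drift inequality over $k<\min\{T_\varepsilon,n\}$ and let $n\to\infty$.
\end{proof}

The cost of order $1/\vartheta$ has to be paid only once, however small $\varepsilon$ is. The rule which shows this reads the norm of the full residual, so it is not a row-action rule.

\begin{theorem}\label{thm:once}
Let $m\ge4\sigma^2$. In Algorithm \ref{alg:sign}, take $\theta_k=1/2$ if $\|Ax^k-b\|_1<2(I-1)\sigma^2s_k$, and $\theta_k=1$ otherwise. Then for $0<\varepsilon<1$,
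$$
\E\,T_\varepsilon\le1+\frac\pi m+\frac{13\sigma^2}{m^2}\big\lceil2\log_2(1/\varepsilon)\big\rceil .
$$
\end{theorem}
\begin{proof}
Put $\chi_k=\frac\pi2-\psi_{i_{k-1}}(w^{k-1})$ and $R_k=\|Ax^k\|_1/(I-1)=\E_k|r_k|\ge me_k$. Let $1\le k<T_\varepsilon$. If $\theta_k=1$, then \eqref{chi} holds by homogeneity, and
$$
\E_k\chi_{k+1}\le\chi_k-\frac{R_k}{2e_k}\le\chi_k-\frac m2 .
$$
If $\theta_k=1/2$, then $e_k/s_k\le2\sigma^2/m\le1/2$. Hence $\|w^k\|^2=e_k^2+s_k^2/4\le\|w^{k-1}\|^2/2$, and
$$
\chi_{k+1}\le\arctan(2e_k/s_k)+\phi\le6\sigma^2/m .
$$
At most $n=\lceil2\log_2(1/\varepsilon)\rceil$ steps of the second kind occur before $T_\varepsilon$. Summing as before gives
$$
\frac m2\,\E[T_\varepsilon-1]\le\frac\pi2+n\Big(\frac{6\sigma^2}m+\frac m2\Big).
$$
The result follows from $m\le\sigma$.
\end{proof}

\section{Anchored inertial randomized Kaczmarz algorithm}

Let $B>1$. The constraint $|t_k|\le Bs_k$ allows a long extrapolation when $w^{k-1}$ is far from $H_{i_{k-1}}$. We therefore keep $w^k$ displaced by a known multiple $\xi_k$ of the first sampled row, which we call the anchor. The displacement has size about $\xi_k$ in every residual, but it adds at most $\sigma\xi_k$ to the error after a projection. Set
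$$
d=\frac{\min\{B-1,1\}}6,\qquad\kappa=\frac{d^2}{40},\qquad\eta=\kappa\Lambda,\qquad\nu_i=\langle a_i,a_{i_0}\rangle .
$$

\begin{algorithm}[H]
\caption{Anchored inertial randomized Kaczmarz algorithm}\label{alg:anchor}
\begin{algorithmic}
\STATE \textbf{Steps 0, 1, 3:} As in Algorithm \ref{alg:sign}, with $\xi_1=0$ in Step 0.
\STATE \textbf{Step 2:} If $\sigma^2>\kappa$, set $t_k=0$. Otherwise compute
$$\rho_k=r_k-\xi_k(\nu_{i_k}-\mu_k\nu_{i_{k-1}})$$
and distinguish two cases.
\STATE \quad(a) If $\kappa|\rho_k|\le d\sigma^2\xi_k$, set
$$t_k=\xi_k\nu_{i_{k-1}}+\kappa\mu_k\rho_k/\sigma^2,\qquad\xi_{k+1}=(1-\eta)\xi_k.$$
\STATE \quad(b) If $\kappa|\rho_k|>d\sigma^2\xi_k$, set
$$t_k=\xi_k\sgn(\mu_kr_k),\qquad\xi_{k+1}=(1+d)\xi_k+|\rho_k|.$$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Case (a) performs a damped MIRK step on the undisplaced point and lets the displacement decay. Case (b) enlarges the displacement when it is too small for such a step. Compared with MIRK, the algorithm stores one more row and computes one more inner product per step.
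\end{remark}

In the proofs below we write
$$
u=a_{i_0},\qquad i=i_{k-1},\qquad j=i_k,\qquad y^k=x^k-\xi_kP_iu,\qquad h_k=\kappa\mu_k\rho_k/\sigma^2 .
$$
Then $y^k\in\mathcal R$, $y^k\perp a_i$ and $\rho_k=\langle a_j,y^k\rangle$. In case (a),
\begin{equation}\label{casea}
w^k=y^k+h_ka_i+\xi_ku,\qquad y^{k+1}=P_j(y^k+h_ka_i)+\eta\xi_kP_ju .
\end{equation}

\begin{lemma}\label{lem:feas}
Algorithm \ref{alg:anchor} has the form \eqref{multi} with $|\gamma_k|\le B$ for all $k$.
\end{lemma}
\begin{proof}
We may assume $\sigma^2\le\kappa$. We show by induction that $\xi_k\le(1+4d)s_k$, which is clear for $k=1$.

In case (a), $|h_k|\le d\xi_k$ and $|\rho_k|\le d\xi_k$. By \eqref{casea},
$$
s_{k+1}=|\rho_k+\mu_kh_k+\xi_k\nu_j|\ge(1-\kappa-2d)\xi_k .
$$
This suffices, because $(1+4d)(1-\kappa-2d)\ge1$ for $d\le1/6$.

In case (b), $|r_k-\rho_k|=\xi_k|\langle P_ia_j,P_iu\rangle|\le\sigma^2\xi_k$. So \eqref{align} gives $s_{k+1}\ge|\rho_k|+(1-2\kappa)\xi_k$. This suffices, because $(1+4d)(1-2\kappa)\ge1+d$.

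In both cases $|t_k|\le(1+d)\xi_k\le(1+d)(1+4d)s_k\le(1+6d)s_k\le Bs_k$.
\end{proof}

\begin{theorem}\label{thm:anchor}
For every $B>1$, every $x^0\in\mathcal R$ and all $k\ge1$, Algorithm \ref{alg:anchor} satisfies
$$
\E\|x^k-x^\dag\|^2\le\frac1\sigma\left(1-\frac\kappa5\cdot\frac{\lambda_{\min}}{(I-1)(1-\delta^2)}\right)^{k-1}\|x^0-x^\dag\|^2 .
$$
\end{theorem}
\begin{proof}
If $\sigma^2>\kappa$, then $t_k=0$ and \eqref{ms} gives $\E_ke_{k+1}^2\le(1-\Lambda\sigma^2)e_k^2$, which is enough. Assume $\sigma^2\le\kappa$, and put
$$
N_k=\|y^k\|+2\sigma\xi_k,\qquad V_k=\frac{N_k^5}{\xi_k+\sigma N_k}.
$$
If $N_k=0$, we set $V_k=0$, and then $N_{k+1}=0$ as well. Suppose $N_k>0$, and define
$$
q=\frac{2\sigma\xi_k}{N_k},\qquad X=\frac{|\rho_k|}{\sigma N_k}.
$$
Both numbers lie in $[0,1]$, and \eqref{ms} gives $\E_kX^2\ge\Lambda(1-q)^2$. We claim that in both cases
\begin{equation}\label{ratio}
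V_{k+1}/V_k\le1+1.02\eta-1.95(\kappa X^2+\eta q).
\end{equation}
We will use that $N^5/(\xi+\sigma N)$ increases with $N$, and that $\eta\le\kappa\le1/1440$.

\emph{Case} (a). Since $y^k\perp a_i$ and $1-\mu_k^2\le\sigma^2$,
\begin{align*}
\|P_j(y^k+h_ka_i)\|^2&=\|y^k\|^2-\rho_k^2-2h_k\mu_k\rho_k+h_k^2(1-\mu_k^2)\\
&\le\|y^k\|^2-(\sigma^2+\kappa\mu_k^2)\rho_k^2/\sigma^2\le\|y^k\|^2-\kappa X^2N_k^2 .
\end{align*}
As $\|y^k\|\le N_k$, it follows from \eqref{casea} that $\|y^{k+1}\|\le\|y^k\|-\frac\kappa2X^2N_k+\eta\sigma\xi_k$. Hence $N_{k+1}\le(1-z)N_k$, where $z=(\kappa X^2+\eta q)/2\le\kappa$. Therefore
$$
\frac{V_{k+1}}{V_k}\le\frac{(1-z)^5(\xi_k+\sigma N_k)}{(1-\eta)\xi_k+(1-z)\sigma N_k}\le\frac{(1-z)^4}{1-\eta}\le(1-3.9z)(1+1.02\eta),
$$
which implies \eqref{ratio}.

\emph{Case} (b). Here $\sigma\xi_k<\kappa XN_k/d$ and $\sigma|\rho_k|\le\kappa XN_k$. Thus $q\le d/20$, and
$$
3\sigma\xi_{k+1}\le3(1+2d)\frac\kappa dXN_k\le\frac d{10}XN_k .
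$$
By \eqref{rec}, $e_{k+1}\le e_k+\sigma\xi_k\le N_k$. So $N_{k+1}\le e_{k+1}+3\sigma\xi_{k+1}\le(1+dX/10)N_k$. On the other hand,
$$
\xi_{k+1}+\sigma N_k=(1+d)\xi_k+(1+X)\sigma N_k\ge(1+dX)(\xi_k+\sigma N_k).
$$
Since $dX\le1/6$, we get
$$
\frac{V_{k+1}}{V_k}\le\frac{(1+dX/10)^5}{1+dX}\le\exp(-0.4\,dX)\le1-\frac{dX}3\le1-2\kappa X^2 .
$$
This implies \eqref{ratio}, because $1.95q\le1.02$.

Now $\kappa\E_kX^2+\eta q\ge\eta\big((1-q)^2+q\big)\ge\frac34\eta$. Hence \eqref{ratio} gives $\E_kV_{k+1}\le(1-0.4\eta)V_k$. We have $V_1=e_1^4/\sigma\le e_0^4/\sigma$. Also $\xi_k+\sigma N_k\le N_k/\sigma$ and $e_k\le N_k$, so $V_k\ge\sigma e_k^4$. Consequently,
$$
(\E\,e_k^2)^2\le\E\,e_k^4\le\sigma^{-2}(1-0.4\eta)^{k-1}e_0^4 .
$$
Taking square roots completes the proof.
\end{proof}

\begin{remark}
The same proof applies when $\lambda_{\min}$ is replaced by any positive lower bound, both in $\eta$ and in the estimate. By Theorem \ref{thm:path}(ii), the prefactor $1/\sigma$ cannot be replaced by a constant for any rule with bounded parameters.
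\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Markov's inequality, an estimate $\E e_k^2\le C(1-\tau)^{k-1}e_0^2$ with $C\ge1$ implies
\begin{equation}\label{markov}
\E\,T_\varepsilon\le2+\tau^{-1}\big(1+\log(C/\varepsilon^2)\big).
\end{equation}

(i) The rule $\gamma_k=0$ has $C=1$ and $\tau=\Lambda\sigma^2$ by \eqref{ms}, which gives the upper bound. For the lower bound, take any rule and change it to $\gamma_k=0$ for $k\ge T_\varepsilon$. This leaves $T_\varepsilon$ unchanged, and $e_k\le\varepsilon e_0$ from then on. Also $e_k\le e_0$ for all $k$, by \eqref{energy}. Since $\lambda_{\min}/I\le\sigma^2$, Theorem \ref{thm:onesided} applies with $K=\lfloor\frac{1-B}{125(1+B)\sigma^2}\rfloor$. It gives $\frac12\le\varepsilon+\mathbb P(T_\varepsilon>K)$, so $\E T_\varepsilon\ge K/4$.

(ii) Lemma \ref{lem:const} gives $\Lambda_0\sigma\le\vartheta\le\pi\sigma$. Hence the bounds of Theorems \ref{thm:speed} and \ref{thm:sharp} differ by $O(1)$.

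(iii) Theorem \ref{thm:anchor}, Lemma \ref{lem:feas} and \eqref{markov} give the upper bound. For $x^0\ne x^\dag$ on a hyperplane, Theorem \ref{thm:path}(ii) gives $B^{T_\varepsilon+1}\ge(1-\varepsilon)(B-1)^2/\sigma^2$.

The statement on \eqref{alt} follows from Theorem \ref{thm:alt}.
\end{proof}

\section{Some concluding remarks}

Alternated inertia overcomes coherence only through unbounded parameters. For multi-step inertia, any symmetric bound above one is enough, at the price of a logarithmic delay. At the bound one the delay has order $1/\sigma$, and the sign rule is optimal up to an additive constant, even among rules which know the solution.

Our results are theoretical. We report no experiments, and we do not claim that the bounded algorithms are faster than MIRK itself. The constant $\kappa$ has not been optimized. Three questions remain open: whether nonnegative parameters in $[0,B]$ suffice when $B>1$, whether Algorithm \ref{alg:anchor} can dispense with a lower bound for $\lambda_{\min}$, and whether a row-action rule attains the bound of Theorem \ref{thm:once}.

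\end{document}
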